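# Interpolation via Locality: Optimal Contrastive Representations of Large Interacting Systems Are Gauss–Markov

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a representation learned from a nonlinear, non-Gaussian time series follow linear-Gaussian dynamics? Eysenbach, Myers, Salakhutdinov and Levine derived this property, and with it planning by interpolation, from two assumptions about the learned representation. We prove it from assumptions about the data. The data may come from any reversible lattice system with local moves and strong spatial mixing, such as a high-temperature Ising or Potts model. Fix the representation dimension, and require the critic's matrix to have positive semidefinite symmetric part. Then every sequence of encoders approaching the infoNCE optimum converges, up to affine maps, to the same Ornstein–Uhlenbeck process. Prediction becomes linear and waypoint inference becomes interpolation. The core of the proof is a rigidity theorem: in a local system, features that decorrelate at the slowest possible rate and are Gaussian at one time must be Gauss–Markov across all times. We also show that, without the sign condition, a five-dimensional hash code can score far higher than these representations.

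## 1 Introduction

Prediction and planning are easy when representations form a Gauss–Markov chain. Eysenbach et al. [1] argued that temporal contrastive learning produces such representations. They assumed that the learned marginal is Gaussian and that the learned critic equals the true probability ratio, and they asked whether these assumptions can always be met. Later work uses the Gauss–Markov description as a working model [2, 3].

The two assumptions hold together only when positive pairs are independent (Section 3.1). The conclusion also looks implausible in general. A Gaussian marginal says little about dynamics, and a low-dimensional function of a Markov process is rarely Markov. Existing guarantees of linear-Gaussian latent dynamics start from data generated by such dynamics [4]. Can optimization create this structure when the data are discrete and nonlinear?

We show that it can, and that it must when the data come from many locally interacting parts. Our main result (Theorem 2) is that *every near-optimal encoder of such a system is asymptotically a Gauss–Markov chain.* Encoders are arbitrary square-integrable functions, and the representation dimension is fixed. The result covers one-sided infoNCE at any frame rate, including discounted sampling of positives. It covers the symmetrized loss with learned biases, and the unmodified symmetrized loss of [1] as the frame interval shrinks. In each case the critic's matrix obeys a sign condition.

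The first step adapts a known extremal inequality to show that near-optimal representations are slow and marginally Gaussian. The main work is the second step (Theorem 1), which shows that locality turns these two properties into a description of the entire process. It also gives the same conclusion for objectives that impose a Gaussian marginal directly.

## 2 Related Work

**Gaussian marginals.** Wang and Isola [5] related infoNCE to uniformity. Betser et al. [6] obtain Gaussian projections as the representation dimension grows, under assumptions on alignment. Zou et al. [7] prove that, at a given variance, a Gaussian needs the most mutual information to reach a given correlation with a copy of itself. Lemma 1 is a form of their inequality with a remainder term, and we use it as a tool. These results concern the law of a representation at one time.

**Latent dynamics.** Klindt et al. [4] show that alignment under a Gaussian constraint (LeJEPA) recovers the state of an Ornstein–Uhlenbeck world up to rotation. They also show that linear recovery of the state requires Gaussian latents within their model class. Nicollier et al. [8] extend linear recovery to certain manifolds. Our systems are discrete and interacting, and the encoder cannot recover their state. We show that its output acquires linear-Gaussian dynamics anyway.

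**Interacting particle systems.** Spatial averages of a fixed local observable have classical Gaussian limits [9]. Minlos [10] described the slowest modes of Ising dynamics at very high temperature. A learned encoder need not be a spatial average, so we must control all nearly slowest functions, and we do so throughout the strong mixing regime. We borrow two ideas from Schrödinger operators. Distant excitations pay for the spectral gap separately, as in the HVZ theorem, and this forces exponential decay, as in Agmon's estimates [11, 12].

## 3 Preliminaries

Let $(x_t)$ be a stationary reversible Markov process with marginal $\mu$, generator $L$ and semigroup $P_t$. The *gap* $\lambda$ is the bottom of the spectrum of $-L$ on mean-zero functions in $L^2(\mu)$.

Positive pairs are $(x,x^+)=(x_0,x_{\Delta\tau})$. Here $\Delta\in(0,1]$ is the frame interval, and $\tau\ge0$ is an independent random variable with a fixed law and $0<\mathbb E\tau<\infty$. Taking $\tau=1$ gives a fixed lag, while geometric $\tau$ gives the discounted occupancy measure. Put
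$$K=\mathbb E\,P_{\Delta\tau},\qquad \rho=\mathbb E\,e^{-\lambda\Delta\tau}.$$
Thus $\rho$ is the supremum of the correlation of a feature across a positive pair.

**Contrastive learning.** For a critic $\Phi$, the large-batch infoNCE objective [13, 5] is
$$J_\to=\mathbb E\,\Phi(x,x^+)-\mathbb E_{x\sim\mu}\log\mathbb E_{y\sim\mu}e^{\Phi(x,y)}.$$
Exchanging the arguments of $\Phi$ gives $J_\leftarrow$. The symmetrized objective is $J_{\rm sym}=\frac12(J_\to+J_\leftarrow)$.

### 3.1 Key assumptions

Eysenbach et al. assume that $\psi(x)\sim\mathcal N(0,cI)$ and that $e^{-|A\psi(x)-\psi(y)|^2/2}$ is a constant multiple of $p(y\mid x)/p(y)$. Integrating over $y\sim\mu$ shows that $e^{-|A\psi(x)|^2/(2+2c)}$ is constant. Hence $A=0$, and positive pairs are independent. We therefore place our assumptions on the data.

The state is a configuration $x\in\Omega=\mathcal S^{\mathbb Z^d}$, where $2\le|\mathcal S|<\infty$. We call the sites *cells* and measure lattice distances in the sup norm. A function is *local* if it depends on finitely many cells. Write $\mu_\Lambda^\xi$ for the conditional law of the cells in $\Lambda$ given the configuration $\xi$ outside it.

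**Assumption 1 (spatial mixing).** The law $\mu$ is the Gibbs measure of a real-valued, translation-invariant interaction of range $r\ge1$. There is a constant $C$ such that, for all finite $V\subset\Lambda$, all patterns $\sigma\in\mathcal S^V$, and all $\xi,\xi'$ differing only at a cell $v\notin\Lambda$,
$$\mu_\Lambda^{\xi}(x_V=\sigma)\le\big(1+Ce^{-\operatorname{dist}(v,V)/C}\big)\,\mu_\Lambda^{\xi'}(x_V=\sigma).$$

This is the Dobrushin–Shlosman condition [14]. It holds for full-support product measures and for every finite-range interaction at high enough temperature.

**Assumption 2 (local reversible moves).** The generator is $L=\sum_{u\in\mathbb Z^d}L_u$, where $L_u$ is the translate of one fixed rate matrix acting on the window $W_u=u+[-r,r]^d$. Each $L_u$ satisfies detailed balance for $\mu$. Any two patterns on $W_u$ that differ only at $u$ are connected by moves of $L_u$.

The rates may depend on the window in any nonlinear way. These assumptions imply $\lambda>0$, and they are in force from now on.

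## 4 Contrastive Learning Makes Local Dynamics Gauss–Markov

We first fix the parametrization and describe near-optimal encoders at a single time. We then determine their dynamics and apply the result to planning.

### 4.1 A Parametrization with a Sign Condition

We use the critic of [1],
$$\Phi(x,y)=-\tfrac12|A\psi(x)-\psi(y)|^2,\qquad \psi\in L^2(\mu;\mathbb R^k),$$
and require
$$H:=\tfrac12(A+A^{\mathsf T})\succeq0. \tag{1}$$
This allows $A=I$, all positive semidefinite matrices, and rotations by at most a right angle. One may also impose the norm constraint $\mathbb E|\psi|^2\le ck$, for any $c\ge c_*:=\rho^2/(1-\rho^2)$.

We consider three training problems:

- **(I)** Maximize $J_\to$, with $\Delta$ fixed.
- **(II)** Maximize $J_{\rm sym}$, with $\Delta$ fixed and learned integrable biases $\alpha_1(x)+\alpha_2(y)$ added to $\Phi$.
- **(III)** Maximize $J_{\rm sym}$ without biases, along frame intervals $\Delta_n\to0$.

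A sequence $(\psi_n,A_n)$ is *near-optimal* if its objective is within $o(1)$ of the supremum. We describe an encoder through its affine normalization
$$z=\sqrt{\tfrac{1-\rho^2}{\rho}}\;H^{1/2}(\psi-\mathbb E\psi). \tag{2}$$

### 4.2 Near-Optimal Representations Are Slow and Gaussian

Let $J^*=-\frac k2\log(1-\rho^2)$, and let $N\sim\mathcal N(0,I_k)$ be independent noise.

**Lemma 1.** *Under (1), with or without biases, both $J_\to$ and $J_\leftarrow$ are at most*
$$J^*-\frac{\rho}{1-\rho^2}\,\langle z,(\rho-K)z\rangle-\mathrm{KL}\big(\sqrt\rho\,z+\sqrt{1-\rho}\,N\;\big\|\;\mathcal N(0,I_k)\big). \tag{3}$$

**Lemma 2.** *The supremum equals $J^*$ in problems (I) and (II), and is at least $J^*-k(1-\rho)/4$ in problem (III). The same holds when encoders are restricted to be local.*

Both subtracted terms in (3) are nonnegative, so both vanish along a near-optimal sequence. The proofs are in Appendices A.1 and A.2. By Lemma 2, in (I) and (II) one obtains a near-optimal sequence by optimizing over encoders that see a finite box of growing size.

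### 4.3 Slow Gaussian Features Follow Linear Dynamics

Call a sequence of mean-zero features $z_n$ *slowest* if, for every $\eta>0$, its spectral component for $-L$ above $\lambda+\eta$ tends to zero in $L^2$. The Ornstein–Uhlenbeck semigroup is
$$U_tF(w)=\mathbb E\,F\big(e^{-\lambda t}w+\sqrt{1-e^{-2\lambda t}}\,N\big).$$

**Theorem 1.** *Let $z_n:\Omega\to\mathbb R^k$ be slowest. Suppose that $z_n(x_0)\to\mathcal N(0,I_k)$ in law and $\mathbb E|z_n|^2\to k$. Then, for every $t\ge0$ and every bounded continuous $F$,*
$$\mathbb E\,\Big|\,\mathbb E\big[F(z_n(x_t))\mid x_0\big]-U_tF(z_n(x_0))\Big|\to0. \tag{4}$$
*The finite-dimensional distributions of $(z_n(x_t))_{t\ge0}$ converge to those of the stationary Ornstein–Uhlenbeck process with covariance $e^{-\lambda|t-s|}I_k$. Moreover, resampling one cell changes $z_n$ by $o(1)$ in $L^2$, uniformly over cells.*

The conditioning in (4) is on the full state. In the limit, nothing that the encoder discards helps to predict its future output.

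The proof (Appendices A.3–A.6) has three steps. First, a slowest feature is nearly additive over distant regions, because a joint dependence on two regions relaxes at about twice the gap. Second, if one cell stayed influential, the feature would split into an exact eigenfunction and an independent remainder. Cramér's theorem would make that eigenfunction Gaussian, and we prove that this is impossible. Third, the feature therefore moves by many small jumps whose total variance is nearly deterministic.

**Theorem 2.** *For every $k$ and every near-optimal sequence in problem (I), (II) or (III), the normalization (2) is an invertible affine map for large $n$. The normalized representations $z_n$ satisfy all the conclusions of Theorem 1. The same conclusions hold, at fixed $\Delta$, for every minimizing sequence of $\mathbb E|z(x)-z(x^+)|^2$ subject to $z(x)\sim\mathcal N(0,I_k)$.*

The last problem is the population LeJEPA objective of [4]. In all four cases, the limit depends on the system only through $\lambda$. The proof is in Appendix A.7.

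### 4.4 Planning over Intermediate States

**Corollary 1.** *Let $z_n$ be as in Theorem 2, and let $0<s_1<\dots<s_m<t$. Condition $z_n(x_0)$ and $z_n(x_t)$ to lie in any two fixed open balls. Then the residuals*
$$z_n(x_{s_i})-\frac{\sinh(\lambda(t-s_i))\,z_n(x_0)+\sinh(\lambda s_i)\,z_n(x_t)}{\sinh(\lambda t)}$$
*converge jointly in law to a centered Gaussian. For $i\le j$, its covariance block is*
$$\frac{2\sinh(\lambda s_i)\sinh(\lambda(t-s_j))}{\sinh(\lambda t)}\,I_k.$$

For small $\lambda t$, the weights approach $1-s_i/t$ and $s_i/t$, which is linear interpolation. For $\tau=1$, the limiting chain $\sqrt{c_*}\,z$ obeys exactly the prediction and waypoint formulas of [1], with $c=c_*$ and $A=I/\rho$.

**Example 1: independent bits.** Let each cell hold a sign that flips at rate one. A single bit is an eigenfunction at the gap, but it is not an optimal representation. Near-optimal encoders spread over more and more bits, and Gauss–Markov dynamics come from this mixing of factors.

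**Example 2: interacting cells.** Take Glauber dynamics for a high-temperature Potts model, possibly with additional reversible swaps of neighboring cells. The slowest features are generally unknown. Theorem 2 determines the limiting dynamics of the representation without finding them.

**Example 3: a nonlocal system.** Drop Assumption 2, and redraw the whole state at rate $\lambda$. Every Gaussian feature is now slowest and attains $J^*$ after scaling. Yet it stays constant between large jumps. Gaussianity and optimality alone therefore do not imply Gauss–Markov dynamics.

### 4.5 The Sign Condition Matters

**Proposition 1.** *Let $\tau=1$, and suppose $M=\lfloor(256(1-\rho))^{-1/3}\rfloor\ge2$. For every norm budget $c>0$, there are a finite-valued encoder into $\mathbb R^5$ and an indefinite symmetric matrix $A$ with*
$$J_\to=J_{\rm sym}\ge M/2-\log2.$$

This score grows like $(1-\rho)^{-1/3}$, whereas $J^*$ grows logarithmically. The encoder is a hash code (Appendix A.8). With an unrestricted matrix and a high frame rate, the representations of Theorem 2 are thus far from optimal.

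## 5 Discussion

Inference by interpolation does not require a hidden linear-Gaussian state or a critic that recovers the probability ratio. In a large local system, the contrastive objective selects collective variables that obey linear-Gaussian dynamics. These variables are insensitive to every individual cell, so accurate interpolation need not mean that a representation tracks individual objects.

**Limitations.** The results concern population objectives and give no convergence rate. They require reversibility, spatial mixing, condition (1), and a norm budget of at least $c_*$. They do not cover low-dimensional tasks such as a single agent in a maze. Corollary 1 conditions on endpoint representations at a fixed resolution, and the full endpoint states may say more about a waypoint. Irreversible and critical systems remain open.

## A Proofs

### A.1 Proof of Lemma 1

Put $u=H^{1/2}(\psi-\mathbb E\psi)$, $b=(1+\rho)/2$ and $Z=b\,u(x)+\sqrt{b/2}\,N$. Given $Z$, draw a conditionally independent copy $x'$ of $x$, and write $u'=u(x')$. With $h$ denoting differential entropy,
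$$\begin{aligned}
J_\to&\overset{(a)}\le\mathbb E\Phi(x,x^+)-\mathbb E\Phi(x,x')+I(x;x')\\
&\overset{(b)}=\langle u,Ku\rangle-\mathbb E|u|^2+\tfrac12\mathbb E|u-u'|^2+I(x;x')\\
&\overset{(c)}=\langle u,Ku\rangle-\mathbb E|u|^2+\tfrac12\mathbb E|u-u'|^2+h(Z)-2h(Z\mid x)+h(Z\mid x,x')\\
&\overset{(d)}\le\langle u,Ku\rangle-\mathbb E|u|^2+h(Z)-2h(Z\mid x)+2\mathbb E|Z-u|^2+\tfrac k2\log\tfrac\pi2 .
\end{aligned}$$
Step (a) is the Gibbs variational inequality. In (b), both pairs are exchangeable with marginals $\mu$, so the one-variable terms and the antisymmetric part of $A$ cancel. Step (c) uses $I(x;x')=2I(x;Z)-I(x,x';Z)$. In (d), we bound the last entropy by the cross-entropy against $\mathcal N(\frac{u+u'}2,\frac14I)$ and apply the parallelogram identity.

Let $\sigma^2=\frac{1+\rho}{4(1-\rho)}$, so that $Z/\sigma=\sqrt\rho\,z+\sqrt{1-\rho}\,N$. Writing KL for the divergence in (3),
$$h(Z)=\tfrac k2\log(2\pi\sigma^2)+(1-\rho)b\,\mathbb E|u|^2+\tfrac k2(1-\rho)-\mathrm{KL},$$
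$$h(Z\mid x)=\tfrac k2\log(\pi eb),\qquad 2\mathbb E|Z-u|^2=\tfrac12(1-\rho)^2\,\mathbb E|u|^2+kb.$$
Substitution gives $J^*-\langle u,(\rho-K)u\rangle-\mathrm{KL}$, which is (3). The same argument bounds $J_\leftarrow$. ∎

### A.2 Proof of Lemma 2

Choose a local $g$ with mean zero, variance one and $\langle g,Kg\rangle>\rho-\varepsilon$. By Assumption 1, finitely many translates of $g$ become independent as they move apart. The translates also tend weakly to zero, and $K$ commutes with translations, so their cross terms under $K$ vanish.

Form each of $k$ coordinates as a normalized sum of $m$ such translates, using $km$ in total. Let the separation grow, then let $m\to\infty$, and then let $\varepsilon\to0$. The central limit theorem gives centered local $z_n$ with
$$z_n\to\mathcal N(0,I_k)\text{ in law},\qquad\mathbb E|z_n|^2=k,\qquad\langle z_n,Kz_n\rangle\to k\rho. \tag{5}$$

Take $\psi_n=\sqrt{c_*}\,z_n$ and $A=aI$. The functions $w\mapsto-\log\mathbb E\,e^{-|aw-\psi_n|^2/2}$ are nonnegative and converge locally uniformly. By Fatou's lemma,
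$$\liminf J_\to\ge J^*+\frac k2\Big(a^2\rho^2-c_*(a^2-2a\rho+1)\Big).$$
For $a=1/\rho$, the right side is $J^*$, which settles (I). Adding the bias $\frac12|z_n(x)|^2$ leaves $J_\to$ unchanged and makes this critic symmetric, which settles (II). For $a=1$, the critic is already symmetric, and the right side is
$$J^*-\frac{k\rho^2(1-\rho)}{2(1+\rho)}\ge J^*-\frac{k(1-\rho)}4.\qquad∎$$

### A.3 Basic Estimates

Write $\|\cdot\|_p$ for the $L^p(\mu)$ norm and $\|\cdot\|=\|\cdot\|_2$. Constants $C$ depend only on the system unless a subscript indicates otherwise.

We use the standard construction of the process [15, §I.3 and §IV.4]. The generator is self-adjoint on $L^2$, and local functions form a core. The semigroup preserves the continuous functions whose single-cell oscillations are summable, and on these $L=\sum_uL_u$ converges uniformly.

Let $E_\Lambda$ be conditional expectation given the cells outside $\Lambda$, and put $D_\Lambda=1-E_\Lambda$. Let $\partial_vg$ be $g$ minus its *uniform* average over the values of cell $v$. The $\partial_v$ are commuting idempotents. Define
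$$\mathcal E_u(g,h)=-\langle g,L_uh\rangle,\qquad\mathcal E_B=\sum_{u:\,W_u\subset B}\mathcal E_u,\qquad\operatorname{Inf}_V(g)=\sum_{v\in V}\|\partial_vg\|^2.$$
We abbreviate $\mathcal E_u(g,g)$ to $\mathcal E_u(g)$, and $\mathcal E_{\mathbb Z^d}$ to $\mathcal E$. Operators involving disjoint sets of cells commute. For finite $\Lambda$, the operator $E_\Lambda$ involves only cells within distance $r$ of $\Lambda$.

Every pattern on $m$ cells has conditional probability at least $C^{-m}$. Hence overwriting a cell is bounded on $L^p$, uniformly in $p$, and so are $\partial_v$ and $L_u$. Since $\partial_v=\partial_vD_{\{v\}}$ and $D_{\{v\}}=D_{\{v\}}\partial_v$, the norms of $\partial_vg$ and $D_{\{v\}}g$ are comparable. Also,
$$\|L_ug\|_p\le C\sum_{v\in W_u}\|\partial_vg\|_p,\qquad C^{-1}\|\partial_ug\|^2\le\mathcal E_u(g)\le C\operatorname{Inf}_{W_u}(g). \tag{6}$$
The upper bounds hold because $L_u$ kills functions that do not depend on $W_u$. For the lower bound, fix the cells outside $W_u$. Both sides are then finite-dimensional quadratic forms, and Assumption 2 puts the kernel of $\mathcal E_u$ inside that of $\partial_u$.

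Stroock and Zegarliński [16] proved that Assumption 1 implies
$$\operatorname{Ent}_{\mu_\Lambda^\xi}(g^2)\le C\sum_{v\in\Lambda}\mathbb E_{\mu_\Lambda^\xi}(\partial_vg)^2\quad\text{for all finite }\Lambda\text{ and all }\xi. \tag{7}$$
Letting $\Lambda$ grow and using (6) gives $\operatorname{Ent}_\mu(g^2)\le C\mathcal E(g)$. Thus $\lambda>0$. By Gross's theorem [17], there is $\alpha>0$ such that, for $0\le s\le t$,
$$\|P_{t-s}g\|_{p(t)}\le\|g\|_{p(s)},\qquad p(t)=1+e^{\alpha t}. \tag{8}$$

**Lemma 3.**

*(i) If $\Lambda$ is finite or has finite complement, $2\le p<\infty$ and $g\in L^p$, then $\|D_\Lambda g\|_p^2\le Cp\sum_{v\in\Lambda}\|\partial_vg\|_p^2$.*

*(ii) For $g$ in the domain of $L$, we have $\sum_{u,v}\|\partial_u\partial_vg\|^2\le C(\|Lg\|^2+\|g\|^2)$.*

*(iii) For disjoint finite $\Lambda,V$, we have $\operatorname{Inf}_V(E_\Lambda g)\le C\operatorname{Inf}_V(g)+C\|D_\Lambda g\|^2$.*

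*Proof.* (i) This is the argument of [18]. For finite $\Lambda$, work under $\mu_\Lambda^\xi$. Put $h=D_\Lambda g$, and let $G$ be the sum of the squared changes of $g$ under single-cell changes in $\Lambda$. By (7) and Hölder's inequality,
$$\frac{d}{dq}\|h\|_q^2=\frac2{q^2}\|h\|_q^{2-q}\operatorname{Ent}(|h|^q)\le C\|h\|_q^{2-q}\,\mathbb E\big[|h|^{q-2}G\big]\le C\|G\|_{q/2}.$$
Linearizing (7) gives $\|h\|_2^2\le C\,\mathbb EG$. Integrate from $2$ to $p$, average the $p$-th powers over $\xi$, and apply Minkowski's inequality to $G$.

If $\Lambda$ has finite complement, Assumption 1 gives $E_{\Lambda\cap B}g\to E_\Lambda g$ as cubes $B$ exhaust the lattice. The convergence is uniform for local $g$, and so holds in $L^p$ for all $g\in L^p$. Pass to the limit.

(ii) It suffices to treat local $g$. Expand $\|Lg\|^2=\sum_{u,v}\langle L_ug,L_vg\rangle$. If $|u-v|>4r$, the operators at $u$ commute with those at $v$. Since $-L_u\succeq C^{-1}D_{\{u\}}$, such a term is at least $C^{-1}\|\partial_u\partial_vg\|^2$. By (6), the remaining pairs contribute at most $C\mathcal E(g)\le C\|g\|\|Lg\|$ in absolute value, both to this expansion and to the sum in (ii).

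(iii) Let $\xi'$ be $\xi$ with cell $v\in V$ set to $s$, and put $\ell_{v,s}=d\mu_\Lambda^{\xi'}/d\mu_\Lambda^\xi$. Then
$$E_\Lambda g(\xi')-E_\Lambda g(\xi)=\mathbb E_{\mu_\Lambda^{\xi'}}\big[g(\cdot,\xi')-g(\cdot,\xi)\big]+\operatorname{Cov}_{\mu_\Lambda^\xi}(g,\ell_{v,s}).$$
The first term has mean square at most $C\|\partial_vg\|^2$. For fixed $\xi$, each $\ell_{v,s}$ is uniformly bounded and depends only on cells within distance $r$ of $v$. The linearization of (7) therefore gives $\operatorname{Var}(\sum a_{v,s}\ell_{v,s})\le C\sum a_{v,s}^2$ under $\mu_\Lambda^\xi$. By duality, the squared covariances sum to at most $C\operatorname{Var}_{\mu_\Lambda^\xi}(g)$. Average over $\xi$. ∎

### A.4 Slowest Features Are Nearly Additive

For the cube $B=B_a=a+[-R,R]^d$, define its *rim*
$$\partial B=\{v:R-2\sqrt R\le|v-a|\le R+4r\}.$$
The next lemma says that a large cube almost inherits the gap $\lambda$, up to a cost on its rim.

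**Lemma 4.** *For all large $R$ and all $g\in L^2$,*
$$\lambda\|D_Bg\|^2\le\tfrac54\,\mathcal E_B(g)+C\operatorname{Inf}_{\partial B}(g),$$
*with $C$ independent of $R$.*

*Proof.* Let $B^-$ be the concentric cube of radius $R-\lfloor\sqrt R\rfloor$. Put $\Lambda=B\setminus B^-$ and $\tilde g=E_\Lambda g$. Let $V$ consist of the cells of $B^-$ within distance $3r$ of $\Lambda$. Call $u$ *deep* if $W_u\subset B^-$ and $\operatorname{dist}(W_u,\Lambda)>r$.

Fix the configuration $\xi$ outside $B$. Then $\tilde g$ is a function $\tilde g_\xi$ of the cells in $B^-$. The definition of $\lambda$ and (6) give
$$\lambda\operatorname{Var}_\mu(\tilde g_\xi)\le\sum_{u\text{ deep}}\mathcal E_u(\tilde g_\xi)+C\operatorname{Inf}_V(\tilde g_\xi).$$
Each term on the right is the expectation of a nonnegative function of those cells. Only $O(R^{d-1})$ outside cells affect $\mu_B^\xi$. By Assumption 1, the laws of $x_{B^-}$ under $\mu_B^\xi$ and $\mu$ therefore have ratio $1+o(1)$, uniformly in $\xi$. Change measure and average over $\xi$ to obtain
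$$\lambda\|D_B\tilde g\|^2\le(1+o(1))\sum_{u\text{ deep}}\mathcal E_u(\tilde g)+C\operatorname{Inf}_V(\tilde g).$$
For deep $u$, the operators $L_u$ and $E_\Lambda$ commute, so $\mathcal E_u(\tilde g)\le\mathcal E_u(g)$. Lemma 3 bounds both $\operatorname{Inf}_V(\tilde g)$ and $\|g-\tilde g\|^2$ by $C\operatorname{Inf}_{\partial B}(g)$. Finally, $\|D_Bg\|^2\le\frac{11}{10}\|D_B\tilde g\|^2+11\|g-\tilde g\|^2$. ∎

Let $\mathcal H_\eta$ be the spectral subspace of $-L$ for $[\lambda,\lambda+\eta]$. Thus $\mathcal H_0$ is the eigenspace at the gap, which may be trivial.

**Lemma 5.** *If $0\le\eta\le1$ and $f\in\mathcal H_\eta$, then for every $j\ge0$,*
$$\sum_{|u-v|\ge j}\|\partial_u\partial_vf\|^2\le C\big(e^{-j/C}+\eta^2\big)\|f\|^2.$$

*Proof.* Assume $\|f\|=1$ and put $h=-(L+\lambda)f$. Then $\|h\|+\|Lh\|\le C\eta$. Take cubes $B=B_a$ and $B'=B_b$ with $|a-b|\ge6R$, and write $D=D_B$, $D'=D_{B'}$. These are commuting orthogonal projections. They preserve the domain of $\mathcal E$, because they preserve local functions and commute with all but finitely many $L_u$. Set
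$$X=\|DD'f\|^2,\qquad S=\mathcal E_B(D'f)+\mathcal E_{B'}(Df),\qquad Y=\operatorname{Inf}_{\partial B}(D'f)+\operatorname{Inf}_{\partial B'}(Df).$$
Applying Lemma 4 once in each cube gives
$$2\lambda X\le\tfrac54S+CY. \tag{9}$$
On the other hand,
$$\sum_u\mathcal E_u(f,DD'f)=\lambda X+\langle DD'h,DD'f\rangle. \tag{10}$$
We split the left side of (10) according to the position of $W_u$.

- Windows inside $B$ or $B'$ contribute exactly $S$.
- Windows at distance greater than $r$ from both cubes contribute $\mathcal E_u(DD'f)\ge0$.
- Every other window lies in one of the rims.

For a window of the last kind near $B$, put $g=D'f$. Its term is $\mathcal E_u(g)-\mathcal E_u(g,E_Bg)$. By Cauchy–Schwarz, (6) and Lemma 3(iii), these terms sum to at least $-C\sqrt{Y(Y+X)}$. The same holds near $B'$. Hence
$$S\le\lambda X+\|DD'h\|\sqrt X+C\sqrt{Y(Y+X)}\le\tfrac65\lambda X+CY+C\|DD'h\|^2.$$
By (9), $\frac65\lambda X\le\frac34S+CY$. Absorbing $\frac34S$ and using (6), we find
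$$\operatorname{Inf}_B(D'f)+\operatorname{Inf}_{B'}(Df)\le CY+C\|DD'h\|^2, \tag{11}$$
with $C$ independent of $R$.

For $j\ge4R$, define
$$T(j)=\sum_{v,b:\,|v-b|\ge j}\|\partial_vD_{B_b}f\|^2.$$
Lemma 3(i) and (ii) give $T(4R)\le C_R$. They also bound the sum of $\|DD'h\|^2$ over all pairs $|a-b|\ge6R$ by $C_R\eta^2$. Sum (11) over the pairs with $|a-b|\ge j+2R$. Each cell lies in $|B|$ cubes and in $|\partial B|$ rims, so
$$|B|\,T(j+3R)\le C\,|\partial B|\,T(j)+C_R\eta^2.$$
Fix $R$ so large that $C|\partial B|\le|B|/2$. Iteration gives $T(j)\le C(e^{-j/C}+\eta^2)$. Since $\partial_b\partial_vf=\partial_b\partial_vD_{B_b}f$, this proves the lemma for $j\ge4R$. Lemma 3(ii) covers smaller $j$. ∎

### A.5 No Cell Remains Influential

**Lemma 6.** *Every $f\in\mathcal H_0$ satisfies $\|f\|_p=o(\sqrt p)$ as $p\to\infty$. In particular, no nonzero $f\in\mathcal H_0$ is Gaussian.*

*Proof.* We first upgrade Lemma 5 from $L^2$ to $L^p$. For local $g$, Duhamel's formula gives
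$$\partial_u\partial_vP_tg=P_t\partial_u\partial_vg+\int_0^tP_{t-s}\,[\partial_u\partial_v,L]\,P_sg\,ds.$$
Only windows containing $u$ or $v$ contribute to the commutator. If $W_w$ contains $u$ but not $v$, commute $\partial_v$ past $L_w$ and apply (6), and argue symmetrically in the opposite case. If it contains both, apply (6) and use $\partial_{u'}=\partial_{u'}\partial_{u'}$. Together with (8), this shows that $b_{uv}(t)=\|\partial_u\partial_vP_tg\|_{p(t)}$ satisfies
$$b_{uv}(t)\le b_{uv}(0)+C\int_0^t\sum_{|u'-u|\le2r,\ |v'-v|\le2r}b_{u'v'}(s)\,ds.$$
These quantities are uniformly bounded, so iteration yields
$$\|\partial_u\partial_vP_tg\|_{p(t)}\le e^{Ct}\sum_{u',v'}e^{-|u-u'|-|v-v'|}\,\|\partial_{u'}\partial_{v'}g\|. \tag{12}$$
The kernel is summable. By approximation and Fatou's lemma, (12) holds for all $g\in L^2$.

Now let $f\in\mathcal H_0$ have norm one. Since $P_tf=e^{-\lambda t}f$, (8) puts $f$ in every $L^p$ with $p<\infty$. By Lemma 5, there is $\beta\in(0,\frac12)$ with $\sum_{u,v}e^{2\beta|u-v|}\|\partial_u\partial_vf\|^2\le C$. Apply (12) with $p(t)=p$, followed by Young's convolution inequality, to get
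$$\sum_{u,v}e^{2\beta|u-v|}\|\partial_u\partial_vf\|_p^2\le Cp^C\qquad(p\ge2). \tag{13}$$

Let $\Pi_{u,j}$ be conditional expectation given the cells within distance $j$ of $u$, and put $h_{u,j}=\Pi_{u,j}\partial_uf$. The difference $h_{u,j+1}-h_{u,j}$ depends on $p=(2j+3)^d$ cells. Each pattern on those cells has probability at least $C^{-p}$, so
$$\|h_{u,j+1}-h_{u,j}\|_\infty\le C\|h_{u,j+1}-h_{u,j}\|_p\le C\|\partial_uf-h_{u,j}\|_p.$$
Lemma 3(i) and (13) now give
$$\Big(\sum_u\|h_{u,j+1}-h_{u,j}\|_\infty^2\Big)^{1/2}\le C(j+1)^Ce^{-\beta j}.$$
This is summable in $j$. Also $\|h_{u,0}\|_\infty\le C\|\partial_uf\|$, and $h_{u,j}\to\partial_uf$ in $L^2$. Therefore $\sum_u\|\partial_uf\|_\infty^2<\infty$.

For any finite $V$, Lemma 3(i) gives
$$\|f\|_p\le\big\|\mathbb E[f\mid x_V]\big\|_\infty+C\sqrt p\,\Big(\sum_{v\notin V}\|\partial_vf\|_\infty^2\Big)^{1/2}.$$
Divide by $\sqrt p$, let $p\to\infty$, and then let $V$ exhaust the lattice. This proves the first claim. The second follows because a nondegenerate Gaussian has $L^p$ norm of order $\sqrt p$. ∎

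**Lemma 7.** *Let $f_n\in\mathcal H_{\eta_n}$ with $\eta_n\to0$ and $\|f_n\|\to1$. If $f_n\to\mathcal N(0,1)$ in law, then $\sup_v\|\partial_vf_n\|\to0$.*

*Proof.* Suppose not. After translating and passing to a subsequence, we may assume that $\|\partial_0f_n\|\ge\delta>0$ and that $f_n\to f$ weakly in $L^2$. Since $(L+\lambda)f_n\to0$, we have $f\in\mathcal H_0$.

Lemmas 3(i) and 5 give
$$\|(1-\Pi_{v,j})\partial_vf_n\|^2\le C(e^{-j/C}+\eta_n^2).$$
Each $\Pi_{v,j}$ has finite rank, so $\partial_vf_n\to\partial_vf$ strongly for every $v$. In particular, $f\ne0$.

Put $g_n=f_n-f$. Then $\partial_vg_n\to0$ for every $v$. By Lemma 3(i), $D_\Lambda e^{i\theta g_n}\to0$ in $L^2$ for every finite $\Lambda$ and every real $\theta$. Consequently,
$$\mathbb E\,e^{i\theta f_n}=\mathbb E\big[E_\Lambda(e^{i\theta f})\,e^{i\theta g_n}\big]+o(1).$$
As cubes $\Lambda$ exhaust the lattice, $E_\Lambda e^{i\theta f}\to\mathbb E\,e^{i\theta f}$ in $L^2$. Hence
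$$\mathbb E\,e^{i\theta f_n}-\mathbb E\,e^{i\theta f}\;\mathbb E\,e^{i\theta g_n}\to0.$$
The sequence $g_n$ is tight, so $\mathcal N(0,1)$ is the convolution of the law of $f$ with another law. Cramér's theorem [19] states that every convolution factor of a Gaussian is Gaussian or a point mass. Since $f$ is centered and nonzero, this contradicts Lemma 6. ∎

### A.6 Proof of Theorem 1

Fix a unit vector $e\in\mathbb R^k$. Since $z_n$ is slowest, we can choose $\eta_n\to0$ so that the projection $f_n$ of $e\cdot z_n$ onto $\mathcal H_{\eta_n}$ satisfies $\|f_n-e\cdot z_n\|\to0$. Lemma 7 applies to $f_n$. It gives the theorem's claim about resampling a cell.

**The jumps are small and their total variance concentrates.** A move $m=(u,\sigma)$ overwrites $W_u$ with the pattern $\sigma$. Let $q_m(x)$ be its rate and $\nabla_mg$ the resulting change in $g$. Define
$$\Gamma_n=\tfrac12\sum_mq_m(\nabla_mf_n)^2,\qquad\ell_n=\sum_m\mathbb E\,\omega(\nabla_mf_n),\qquad\omega(t)=\min(t^2,|t|^3).$$
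We claim that
$$\|\Gamma_n-\lambda\|_1\to0,\qquad\ell_n\to0. \tag{14}$$

Fix $j\ge r$ and put $h_m=\Pi_{u,j}\nabla_mf_n$. For $v\notin W_u$, we have $\|\partial_v\nabla_mf_n\|\le C\sum_{w\in W_u}\|\partial_w\partial_vf_n\|$. Lemmas 3(i) and 5, together with (6), therefore give
$$\sum_m\|\nabla_mf_n-h_m\|^2\le\delta_{j,n}:=C(e^{-j/C}+\eta_n^2),\qquad\sum_m\|h_m\|^2\le C.$$
Each $h_m$ depends on $(2j+1)^d$ cells. For fixed $j$, Lemma 7 thus implies $\varepsilon_n:=\sup_m\|h_m\|_\infty\to0$.

Let $\tilde\Gamma_n=\frac12\sum_mq_mh_m^2$. Each cell affects at most $C_j$ summands. Applying Lemma 3(i) to finite partial sums and passing to the limit,
$$\operatorname{Var}\tilde\Gamma_n\le C_j\sum_m\mathbb E\,h_m^4\le C_j\varepsilon_n^2.$$
By Cauchy–Schwarz, $\|\Gamma_n-\tilde\Gamma_n\|_1\le C\delta_{j,n}^{1/2}$. Also $\mathbb E\,\Gamma_n=\mathcal E(f_n)\to\lambda$. Finally, $\omega(s+t)\le8|s|^3+8t^2$ gives $\ell_n\le C(\varepsilon_n+\delta_{j,n})$. Letting $n\to\infty$ and then $j\to\infty$ proves (14).

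**The generators converge.** Let $F:\mathbb R\to\mathbb C$ be bounded with three bounded derivatives. For local $f$,
$$L(F\circ f)=F'(f)\,Lf+\sum_mq_m(\nabla_mf)^2\int_0^1(1-a)\,F''(f+a\nabla_mf)\,da.$$
Both $F\circ f$ and the right side are continuous in $L^1$ when $f$ converges in the $L^2$ graph norm of $L$. The identity therefore holds for $f_n$, with the generator on the left taken in $L^1$. Let $\mathcal AF(w)=\lambda(F''(w)-wF'(w))$, the generator of $U_t$. Then
$$\|L(F\circ f_n)-(\mathcal AF)\circ f_n\|_1\le C_F\big(\eta_n+\|\Gamma_n-\lambda\|_1+\ell_n\big)\to0,$$
where $C_F$ depends on $F$ only through the derivative bounds.

Take $F(w)=e^{i\theta w}$ and $F_s=U_{t-s}F$. The derivative bounds are uniform for $s\in[0,t]$, and
$$P_t(F\circ f_n)-(U_tF)\circ f_n=\int_0^tP_s\big[L(F_s\circ f_n)-(\mathcal AF_s)\circ f_n\big]\,ds.$$
Since $P_s$ contracts $L^1$, the left side tends to zero in $L^1$. As $e$ and $\theta$ were arbitrary, (4) holds for all trigonometric polynomials on $\mathbb R^k$.

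A bounded continuous function can be approximated on any compact set by uniformly bounded trigonometric polynomials. Tightness then gives (4) in general. Convergence of the finite-dimensional distributions follows by induction on the number of times, using (4), stationarity and the Markov property of $(x_t)$. ∎

### A.7 Proofs of Theorem 2 and Corollary 1

By Lemmas 1 and 2, both subtracted terms in (3) tend to zero. The values $\rho=\rho_n$ are bounded away from zero because $\Delta\le1$.

Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian [20] shows that $\sqrt\rho\,z_n+\sqrt{1-\rho}\,N$ converges to $\mathcal N(0,I_k)$ together with its second moments. Dividing out the characteristic function of the noise gives the same convergence for $z_n$. In particular, $\operatorname{Cov}(z_n)\to I_k$, so $H_n$ is eventually invertible.

Put $\kappa_\Delta(s)=\mathbb E\,e^{-s\Delta\tau}$, so that $K=\kappa_\Delta(-L)$. For fixed $\eta>0$, the ratio
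$$\frac{\kappa_\Delta(\lambda)-\kappa_\Delta(\lambda+\eta)}{1-\kappa_\Delta(\lambda)}$$
is positive and continuous on $(0,1]$, and tends to $\eta/\lambda$ as $\Delta\to0$. It is therefore bounded below by a positive constant. Since $\langle z_n,(\rho-K)z_n\rangle/(1-\rho)\to0$, the spectral theorem shows that $z_n$ is slowest. Theorem 1 applies.

Under the Gaussian constraint,
$$\mathbb E|z(x)-z(x^+)|^2=2k(1-\rho)+2\langle z,(\rho-K)z\rangle.$$
The features in (5) take finitely many values, and $\mu$ has no atoms. Their optimal quadratic couplings with $\mathcal N(0,I_k)$ can therefore be realized on $\Omega$. This gives exactly Gaussian features at $L^2$ distance $o(1)$ from them, so the infimum is $2k(1-\rho)$. Every minimizing sequence is then slowest, and Theorem 1 applies again.

For Corollary 1, the conditioning event has positive probability and null boundary under the Gaussian limit. A direct computation with the covariance $e^{-\lambda|t-s|}I_k$ shows that the limiting residuals have the stated covariance and are uncorrelated with both endpoints. They are therefore independent of the endpoints. ∎

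### A.8 Proof of Proposition 1

By (5) and Theorem 1, some $M$-dimensional features have positive pairs converging in law to standard Gaussian vectors $(w,w')$ with correlation $\rho$. The encoder below is a finite-valued function of $w$ whose level sets have null boundaries. It thus suffices to prove a strict inequality for this Gaussian pair.

Let $\chi(w)$ indicate that $|w_i|\ge1/(8M)$ for every $i$. Assign the $2^M$ sign patterns equally spaced angles $\theta(w)$. Put $\ell=M\log2$ and $\kappa=4^M\ell$, and define
$$\psi=\big(\chi\sqrt\kappa\cos\theta,\ \chi\sqrt\kappa\sin\theta,\ \chi\sqrt{\kappa-\ell},\ (1-\chi)\sqrt{2\kappa-\ell},\ 0\big).$$
Let $A$ fix the first two coordinates, negate the third, and swap the last two. Both $|\psi|$ and $|A\psi|$ are constant. Up to an additive constant, the critic is
$$\Phi(w,w')=\chi(w)\chi(w')\big[\ell-\kappa\big(1-\cos(\theta(w)-\theta(w'))\big)\big].$$
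This critic is symmetric and at least $-2\kappa$. If both indicators are one, it equals $\ell$ when the sign patterns agree and is negative when they differ. Otherwise it is zero. Hence the average of $e^\Phi$ over an independent negative is at most $1+e^\ell2^{-M}=2$.

By a union bound, both indicators equal one with probability at least $0.8$. If they do and the sign patterns differ, some coordinate has moved by at least $1/(4M)$. This has probability
$$p\le2M\exp\Big(-\frac1{64M^2(1-\rho)}\Big)\le2Me^{-4M}.$$
For $M\ge2$, it follows that
$$\mathbb E\,\Phi(w,w')\ge\ell\big(0.8-(1+2\cdot4^M)p\big)\ge\tfrac34\ell>M/2.$$
Thus $J_\to=J_{\rm sym}>M/2-\log2$. Replacing $(\psi,A)$ by $(\varepsilon\psi,\varepsilon^{-2}A)$ changes the critic only by a constant, so any norm budget can be met. ∎
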